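# The span of the eigenvectors of a Hermitian eigenvalue problem with one eigenvector nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of a Hermitian definite pencil span the whole space. We ask what remains of this property for the eigenvector dependent nonlinear eigenvalue problem (NEPv) $Av=\lambda Bv+f(v)Cv$, where $A$ and $C$ are Hermitian of size $n$, $B$ is positive definite, and $f$ is real-valued, continuous and scaling invariant. If $C$ has rank $r\ge1$ and the eigenvectors span a space of dimension $d$, then $n\le\sum_{j=1}^d\min(j,r)$. Conversely, every $d\le n$ that satisfies this inequality occurs for a real symmetric problem in which $f$ is a Rayleigh quotient. The eigenvectors therefore always span the space if $r=1$, whereas for large $r$ their smallest possible span has dimension about $\sqrt{2n}$. The examples rest on an inverse theorem: if the eigencurves of the underlying pencil do not cross, then any choice of one point on each curve is the complete solution set for some Rayleigh quotient. For every $n\ge4$ we also show that the eigenvectors can fail to span for a nonlinearity of Gross–Pitaevskii type, and that with two continuous nonlinearities they can all lie in a plane.

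## 1. Introduction

We consider the NEPv
$$Av=\lambda Bv+f(v)\,Cv, \tag{1.1}$$
where $A$ and $C$ belong to the set $H_n$ of Hermitian matrices of size $n$, and $B$ belongs to the set $H_n^+$ of positive definite ones. Throughout, $f:\mathbb C^n\setminus\{0\}\to\mathbb R$ is continuous and satisfies $f(\alpha v)=f(v)$ for all $\alpha\in\mathbb C\setminus\{0\}$. The main case is the quadratic rational nonlinearity
$$f(v)=\frac{v^{\mathsf H}Pv}{v^{\mathsf H}Qv},\qquad P\in H_n,\quad Q\in H_n^+, \tag{1.2}$$
which Janssens, Meerbergen and Michiels [12] study because of its connection with the discretized Gross–Pitaevskii equation.

Much of the theory of the NEPv concerns one extremal solution and the convergence of the self-consistent field iteration to it [3, 5]. Linearizations [6, 12], contour integration [7] and conversion to eigenvalue nonlinearities [11] give access to the rest of the spectrum. In particular, [12] shows that (1.1)–(1.2) has at most $n^2$ eigenvalues if an associated polynomial system has finitely many solutions, and finds them in a linear problem of size $2n^2-n$.

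Once all eigenvectors can be computed, it is natural to ask whether they span $\mathbb C^n$ and, if not, how small their span can be. Completeness is a classical subject for definite multiparameter problems [2] and for eigenvalue nonlinearities [15], and it has been studied for the one-dimensional $p$-Laplacian [4]. Rivas and Robinson [17] study the independence of eigenvectors taken from the eigencurves of a pencil along one horizontal line, and [8] studies the variety of all eigenvectors of a linear matrix family. These results do not apply to (1.1), whose solutions are scattered over the eigencurves. To our knowledge, the question has not been considered for this problem.

In this paper, we determine all possible dimensions. Let $r=\operatorname{rank}(C)\ge1$. The dimension $d$ of the span of all eigenvectors satisfies
$$d\le n\le\Phi(d,r):=\sum_{j=1}^d\min(j,r), \tag{1.3}$$
and every such $d$ occurs for a real symmetric problem (1.1)–(1.2) with $B=Q=I$. The smallest possible dimension is thus
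$$\left\lceil\frac{\sqrt{8n+1}-1}{2}\right\rceil\quad\text{if } n\le\frac{r(r+1)}2,\qquad\text{and}\qquad\left\lceil\frac nr+\frac{r-1}2\right\rceil\quad\text{otherwise}.$$
For $n=100$ and $r=1,2,100$, it equals $100$, $51$ and $14$, respectively.

The bound is suggested by the spurious solutions in [12, Section 3.3], which arise when an eigenvector of the pencil lies in a given subspace. They are counted by the fact that a generic $(d+1)\times d$ two-parameter pencil loses rank at $d(d+1)/2$ points [9, 18]. This count does not prove (1.3), because it ignores $r$ and because our pencil may lose rank along a whole curve. We use Krylov spaces instead. For the converse, the difficulty is to place $n$ eigenvectors in a small subspace while excluding every other solution.

The paper is organized as follows. Section 2 collects basic properties and gives a small example. Section 3 proves the bound, the inverse theorem and the sharpness of the bound. Section 4 treats the Gross–Pitaevskii case and problems with two nonlinear terms, and Section 5 concludes.

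## 2. Problem properties

The substitution $v=B^{-1/2}\tilde v$ preserves the form of (1.1) and (1.2), the rank of $C$ and the dimension of the span. We therefore assume $B=I$ and write
$$\Gamma(\mu)=A-\mu C,\qquad\mu\in\mathbb R.$$
The pair $(\lambda,v)$ solves (1.1) exactly when it is an eigenpair of $\Gamma(\mu)$ with $\mu=f(v)$. Eigenvectors are counted up to scaling.

**Lemma 2.1.** *If $u(\mu)$ is an eigenvector of $\Gamma(\mu)$ that depends continuously on $\mu\in\mathbb R$, then $u(t)$ is an eigenvector of (1.1) for some $t$ with $t=f(u(t))$.*

*Proof.* The function $f$ is bounded because the unit sphere is compact. Hence $\mu-f(u(\mu))$ changes sign. ∎

By Rellich's theorem, a Hermitian matrix that is analytic in $\mu\in\mathbb R$ has an orthonormal eigenbasis that is analytic in $\mu$ [14, Section II.6]. We call $\Gamma$ *separated* if $\Gamma(\mu)$ has distinct eigenvalues $\lambda_1(\mu)<\dots<\lambda_n(\mu)$ for every real $\mu$. In that case, $v_k(\mu)$ denotes an analytic eigenvector for the eigencurve $\lambda_k(\mu)$.

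A *Jacobi matrix* is a real symmetric tridiagonal matrix with nonzero subdiagonal entries. Its eigenvalues are simple, and its eigenvectors have nonzero first and last entries. Any finite set of distinct real numbers is the spectrum of a Jacobi matrix [16, Chapter 7].

**Example 2.2.** Let $Q=I$ and
$$A=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\quad C=\begin{bmatrix}0&-1&0\\-1&0&1\\0&1&0\end{bmatrix},\quad P=\begin{bmatrix}-1&0&0\\0&3&0\\0&0&-1\end{bmatrix}.$$
The eigenvalues of $\Gamma(\mu)$ are $0$ and $\pm\rho$, where $\rho=\sqrt{2+2\mu^2}$. The eigenvectors are $(1-\mu,0,-1-\mu)^{\mathsf T}$ and $(1+\mu,\pm\rho,1-\mu)^{\mathsf T}$. For every $\mu$, the quotient (1.2) equals $-1$ on the first vector and $1$ on the other two. The NEPv therefore has exactly three eigenpairs,
$$\big(0,(1,0,0)^{\mathsf T}\big),\qquad\big(2,(1,1,0)^{\mathsf T}\big),\qquad\big(-2,(1,-1,0)^{\mathsf T}\big).$$
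The eigenvalues are distinct, but the eigenvectors lie in a plane.

## 3. Span of the eigenvectors

### 3.1. Lower bound

For a subspace $\mathcal W\subset\mathbb C^n$ of dimension $d<n$, define the block Krylov space
$$\mathcal K(\mu)=\mathcal W^\perp+\Gamma(\mu)\mathcal W^\perp+\dots+\Gamma(\mu)^{n-1}\mathcal W^\perp.$$
It is invariant under $\Gamma(\mu)$, and every eigenvector of $\Gamma(\mu)$ in $\mathcal W$ is orthogonal to it. This observation underlies the Popov–Belevitch–Hautus test in control theory, from which we also borrow the selection of Krylov vectors below [13]. Write
$$\kappa=\max_{\mu\in\mathbb R}\dim\mathcal K(\mu)=n-d+p,\qquad 0\le p\le d.$$

**Lemma 3.1.** *With $r=\operatorname{rank}(C)$, we have $\sum_{\mu\in\mathbb R}\big(\kappa-\dim\mathcal K(\mu)\big)\le\Phi(p,r)$.*

*Proof.* Choose $\mu_0$ with $\dim\mathcal K(\mu_0)=\kappa$ and a basis $y_1,\dots,y_{n-d}$ of $\mathcal W^\perp$. Order the vectors $\Gamma(\mu_0)^jy_i$ first by $j$ and then by $i$, and discard those that depend linearly on their predecessors. If $\Gamma(\mu_0)^jy_i$ is discarded, then so is $\Gamma(\mu_0)^{j+1}y_i$. The remaining vectors are therefore those with $0\le j\le k_i$, for certain integers $k_i\ge0$ with sum $p$.

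Let $Y_j$ have as columns the $y_i$ with $k_i\ge j$. Starting from the empty matrix for large $j$, define
$$Z_j(\mu)=\begin{bmatrix}Y_j&\Gamma(\mu)Z_{j+1}(\mu)\end{bmatrix},$$
and let $p_j$ be its number of columns. Then $p_0=\kappa$ and $p_1=p$, and the $p_j$ decrease strictly until they reach zero. The columns of $Z_0(\mu)$ lie in $\mathcal K(\mu)$, and they are independent at $\mu_0$.

A minor of order $q$ of $A-\mu C$ has degree at most $\min(q,r)$ in $\mu$. By Laplace expansion and the Cauchy–Binet formula, a maximal minor of $Z_j$ is a linear combination, with constant coefficients, of products of a minor of $\Gamma$ of order $p_{j+1}$ and a maximal minor of $Z_{j+1}$. The maximal minors of $Z_0$ thus have degree at most
$$\sum_{j\ge1}\min(p_j,r)\le\Phi(p,r).$$
Take one that is nonzero at $\mu_0$. At any $\mu$, the corresponding submatrix has nullity at least $\kappa-\dim\mathcal K(\mu)$, so its determinant vanishes to at least that order. Summing over $\mu$ proves the claim. ∎

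**Theorem 3.2.** *Let $r=\operatorname{rank}(C)\ge1$. If the eigenvectors of (1.1) span a space of dimension $d$, then $n\le\Phi(d,r)$. In particular, they span $\mathbb C^n$ if $r=1$.*

*Proof.* Let $\mathcal W$ be the span. Since $\Phi(d,r)\ge d$, we may assume $d<n$.

Apply the Smith form to the polynomial Krylov matrix whose range is $\mathcal K(\mu)$. The first $\kappa$ columns of the left unimodular factor are independent for every $\mu$. They span a space $\mathcal U(\mu)\supseteq\mathcal K(\mu)$, with equality for all but finitely many $\mu$. Orthonormalizing them gives a basis $U(\mu)$ that is analytic on $\mathbb R$. By continuity, $\mathcal U(\mu)$ is invariant under $\Gamma(\mu)$ for every real $\mu$. Rellich's theorem for $U^{\mathsf H}\Gamma U$ now gives analytic orthonormal eigenvectors $u_1(\mu),\dots,u_\kappa(\mu)$ of $\Gamma(\mu)$ that span $\mathcal U(\mu)$.

By Lemma 2.1, there are $t_1,\dots,t_\kappa$ with $u_i(t_i)\in\mathcal W$. The vector $u_i(t_i)$ lies in $\mathcal U(t_i)$ and is orthogonal to $\mathcal K(t_i)$. Vectors that belong to the same value of $t_i$ are orthonormal, so
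$$\kappa-\dim\mathcal K(\mu)\ge\#\{i:t_i=\mu\}.$$
Summing over $\mu$ and using Lemma 3.1 yields $n-d+p\le\Phi(p,r)$. Every term in the definition of $\Phi$ is at least one, and hence
$$n\le d-p+\Phi(p,r)\le\Phi(d,r).\qquad∎$$

The theorem requires neither separated eigencurves nor finitely many solutions.

### 3.2. Prescribed solutions

In this subsection, $\Gamma$ is separated, and $Q\in H_n^+$ and $t_1,\dots,t_n\in\mathbb R$ are given. We look for a matrix $P$ such that the only solution on the $k$-th eigencurve lies at $\mu=t_k$. Put
$$G_k(\mu)=\frac{v_k(\mu)v_k(\mu)^{\mathsf H}}{v_k(\mu)^{\mathsf H}Qv_k(\mu)},$$
so that (1.2) gives $f(v_k(\mu))=\operatorname{trace}(PG_k(\mu))$. The matrix $G_k$ is analytic and bounded, $\operatorname{trace}(QG_k)=1$, and $\operatorname{trace}(G_k)$ lies between two positive constants.

Let $g[t,\mu]$ denote the divided difference of $g$, with $g[t,t]=g'(t)$. Consider functionals
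$$L_k(g)=\sum_{j=1}^{N_k}a_{kj}\,g[t_k,\mu_{kj}]+b_k\,g(t_k),\qquad a_{kj}>0,\quad b_k\in\mathbb R, \tag{3.1}$$
where $\mu_{k1},\dots,\mu_{kN_k}$ are distinct real numbers. They act entrywise on functions of $\mu$, and $L_k(\mu)$ is the value on the identity function. We call $L_k$ *trivial* if $N_k=0$ and $b_k=0$.

**Lemma 3.3.** *If $\sum_kL_k(G_k)=0$ and not all $L_k$ are trivial, then $\sum_kL_k(\mu)>0$.*

*Proof.* Define the rational matrix function
$$F(z)=\sum_kL_k\!\left(\frac{G_k(\mu)}{z-\mu}\right).$$
Its poles are real, and it is Hermitian for real $z$. Since $G_k(\mu)$ commutes with $\Gamma(\mu)$, we have $[\Gamma(z),G_k(\mu)]=(\mu-z)[C,G_k(\mu)]$. Therefore
$$[\Gamma(z),F(z)]=-\Big[C,\sum_kL_k(G_k)\Big]=0.$$
The eigenvalues of $\Gamma(z)$ are simple for real $z$, so away from the poles
$$F(z)=\sum_k\phi_k(z)G_k(z)$$
with real functions $\phi_k$. The eigenvalues of $F(z)$ are $\phi_k(z)\operatorname{trace}(G_k(z))$. In the expansion of $F$ at infinity, the coefficient of $z^{-1}$ vanishes by assumption. Hence
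$$\phi_k(z)=O(z^{-2}),\qquad\sum_k\phi_k(z)=\operatorname{trace}(QF(z))=z^{-2}\sum_kL_k(\mu)+O(z^{-3}). \tag{3.2}$$

We first count zeros and poles on the real line. The quotient $(G_k(\mu)-G_k(z))/(z-\mu)$ is analytic in $(z,\mu)\in\mathbb R^2$, and the matrices $G_k(z)$ are orthogonal in the trace inner product. It follows that $\phi_k(z)-L_k(1/(z-\mu))$ is analytic on $\mathbb R$, and thus
$$\gamma_k(z):=(z-t_k)\phi_k(z)=\sum_{j=1}^{N_k}\frac{a_{kj}}{z-\mu_{kj}}+\text{an analytic function}.$$
If $L_k$ is not trivial, then $\phi_k$ has a pole. The set $\mathcal I=\{k:\phi_k\not\equiv0\}$ is therefore not empty.

For $k\in\mathcal I$, let $\nu_k$ be the number of real zeros minus the number of real poles of $\phi_k$, with multiplicities. All residues of $\gamma_k$ are positive, so $\gamma_k$ has a zero between any two consecutive poles. After division by $z-t_k$, this gives
$$\nu_k\ge-2.$$
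Equality requires that $\gamma_k$ has a pole and has no zero to the right of its last pole. In that case $\phi_k(z)>0$ for large positive $z$.

Next, we count in the complex plane. The product
$$\pi(z)=\prod_{k\in\mathcal I}\phi_k(z)\operatorname{trace}(G_k(z))$$
is, up to sign, a coefficient of the characteristic polynomial of $F(z)$. It is thus a nonzero rational function with only real poles, and in particular the $\nu_k$ are finite. Let $\deg\pi$ be the degree of its numerator minus that of its denominator. By (3.2),
$$-2|\mathcal I|\le\sum_{k\in\mathcal I}\nu_k\le\deg\pi\le-2|\mathcal I|.$$
Equality holds throughout, so every $\phi_k$ with $k\in\mathcal I$ is positive for large positive $z$. Moreover, each factor of $\pi$ is $O(z^{-2})$ while $\deg\pi=-2|\mathcal I|$. Hence there is a $c>0$ with $\phi_k(z)\ge cz^{-2}$ for all $k\in\mathcal I$ and large positive $z$. The second relation in (3.2) gives the claim. ∎

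We now combine this count with convex separation, a pairing that is familiar from Ahlfors' work on bordered Riemann surfaces [1].

**Theorem 3.4.** *Let $\Gamma$ be separated, $Q\in H_n^+$ and $t_1,\dots,t_n\in\mathbb R$. There exists $P\in H_n$ such that the eigenpairs of (1.1)–(1.2) are exactly*
$$\big(\lambda_k(t_k),v_k(t_k)\big),\qquad k=1,\dots,n.$$
*Moreover, $t_k$ is a simple zero of $\mu-f(v_k(\mu))$, and it is the only real zero. If $A$, $C$ and $Q$ are real, then $P$ can be chosen real.*

*Proof.* For $(P,\tau)\in H_n\times\mathbb R$, let $g_k(\mu)=\tau\mu-\operatorname{trace}(PG_k(\mu))$. Let $\mathcal V$ be the real subspace on which $g_k(t_k)=0$ for all $k$. On $\mathcal V$, consider the linear functionals
$$\ell_{k,\mu}(P,\tau)=g_k[t_k,\mu]\quad(\mu\in\mathbb R),\qquad\ell_\infty(P,\tau)=\tau.$$
They form a compact set, because $\ell_{k,\mu}$ is continuous in $\mu$ and tends to $\ell_\infty$ as $|\mu|\to\infty$.

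Suppose that their convex hull contains zero. Then a finite combination $\sum a_{kj}\ell_{k,\mu_{kj}}+c\,\ell_\infty$ vanishes on $\mathcal V$, where $a_{kj}>0$, $c\ge0$ and $\sum a_{kj}+c=1$. On the whole space $H_n\times\mathbb R$, it is a linear combination of the functionals $g_k(t_k)$. We obtain functionals (3.1) with $\sum_kL_k(g_k)+c\tau=0$ for all $(P,\tau)$, that is,
$$\sum_kL_k(G_k)=0,\qquad\sum_kL_k(\mu)=-c\le0.$$
By Lemma 3.3, all $L_k$ are trivial. Then $c=0$ as well, which contradicts $\sum a_{kj}+c=1$.

The convex hull can therefore be strictly separated from zero, so all the functionals are positive at some $(P,\tau)\in\mathcal V$. Scale this point so that $\tau=1$. Then $g_k(\mu)=\mu-f(v_k(\mu))$ equals $\mu-t_k$ times a positive continuous function, as required. For real data the $G_k$ are real symmetric, and $P$ may be replaced by its real part. ∎

The same lemma shows that failure to span is exceptional.

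**Proposition 3.5.** *Let $\Gamma$ be separated and $Q\in H_n^+$. For almost every $P\in H_n$, the eigenvectors of (1.1)–(1.2) span $\mathbb C^n$.*

*Proof.* For every $t\in\mathbb R^n$, the matrices $G_k(t_k)$ are linearly independent over $\mathbb R$. Otherwise Lemma 3.3, applied to a relation $\sum b_kG_k(t_k)=0$ and to its negative, would give both $\sum b_kt_k>0$ and $\sum b_kt_k<0$.

The pairs $(t,P)$ with $\operatorname{trace}(PG_k(t_k))=t_k$ for all $k$ thus form a smooth manifold of dimension $n^2$, on which the projection to $t$ is a submersion. The analytic function $\det[v_1(t_1),\dots,v_n(t_n)]$ is nonzero when all $t_k$ are equal, so it vanishes on a null subset of this manifold. The projection of that subset to $H_n$, which also has dimension $n^2$, is null. For every other $P$, the $n$ eigenvectors supplied by Lemma 2.1 are independent. ∎

### 3.3. Sharpness

It remains to find a separated pencil in which every eigencurve has an eigenvector in a fixed small subspace. Let $\mathcal W_d=\operatorname{span}(e_1,\dots,e_d)$.

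**Lemma 3.6.** *Let $1\le r\le n$ and $d<n\le\Phi(d,r)$. There exist a separated real tridiagonal pencil $\Gamma$, with $C$ positive semidefinite of rank $r$, and numbers $t_1,\dots,t_n$ such that the $\lambda_k(t_k)$ are distinct and the $v_k(t_k)$ span $\mathcal W_d$.*

*Proof.* Let $J$ consist of the largest $\min(r,d)$ elements of $\{1,\dots,d\}$. Put $s_j(\mu)=j-\mu$ for $j\in J$ and $s_j(\mu)=1$ for the other $j\le d$. Let $w_j=e_j+e_{j+1}$ for $j<d$ and $w_d=e_d+\varepsilon e_{d+1}$. Define
$$\Gamma(\mu)=\begin{bmatrix}5d^2\operatorname{diag}(1,\dots,d)&0\\0&T\end{bmatrix}+\sum_{j=1}^ds_j(\mu)w_jw_j^{\mathsf T}-\varepsilon\mu\sum_{j=d+1}^re_je_j^{\mathsf T},$$
where the last sum is empty if $r\le d$. The Jacobi matrix $T$ of size $n-d$ and the number $\varepsilon>0$ are chosen below. The matrix $C$ is a positive combination of the outer products of $r$ independent vectors, so it is positive semidefinite of rank $r$. For $\mu\notin J$, the matrix $\Gamma(\mu)$ is a Jacobi matrix and has simple eigenvalues.

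The leading $d\times d$ block $\Gamma_d(\mu)$ does not depend on $T$ or $\varepsilon$. Denote its eigenvalues by $h_1(\mu)\le\dots\le h_d(\mu)$. For $\mu\in[1,d]$, it differs from $5d^2\operatorname{diag}(1,\dots,d)$ by at most $2d^2$ in norm. By Weyl's inequality [10], the $i$-th eigenvalue of each of its leading principal submatrices lies in $[(5i-2)d^2,(5i+2)d^2]$, and these intervals are disjoint. We use two further facts.

* Each $h_i$ is strictly decreasing. Indeed, for $\mu\notin J$, a unit eigenvector $x$ of the Jacobi matrix $\Gamma_d(\mu)$ gives $h_i'(\mu)\le-|x_d|^2<0$.
* For $j\in J$, the entry $(j,j+1)$ of $\Gamma(j)$ vanishes. The leading $j\times j$ block then splits off from both $\Gamma(j)$ and $\Gamma_d(j)$, and the disjoint intervals identify its eigenvalues as $h_1(j),\dots,h_j(j)$. For every $\varepsilon$, these are eigenvalues of $\Gamma(j)$ with eigenvectors in $\mathcal W_d$.

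Since $d<n\le\Phi(d,r)$, we can write $n=n_1+\dots+n_d$ with $1\le n_i\le\min(r,d-i+1)$. Choose $T$ with the $n-d$ distinct eigenvalues
$$h_i\big(d-q+\tfrac12\big),\qquad1\le i\le d,\quad1\le q<n_i.$$
For $\varepsilon=0$ and $j\in J$, the matrix $\Gamma(j)=\Gamma_d(j)\oplus T$ has simple eigenvalues, by strict monotonicity and the disjointness of the intervals.

Now let $0\le q<n_i$. Then $d-q\in J$ and $d-q\ge i$, so the second fact applies to $h_i(d-q)$. For $\varepsilon=0$, the $l$-th interval contains $n_l$ eigenvalues of $\Gamma(d-q)$, and exactly $q$ of those in the $i$-th interval are smaller than $h_i(d-q)$. Hence $h_i(d-q)$ is eigenvalue number
$$k=n_1+\dots+n_{i-1}+q+1$$
of $\Gamma(d-q)$. Every $k\in\{1,\dots,n\}$ arises from exactly one pair $(i,q)$, and we set $t_k=d-q$.

The set $J$ is finite, so both the simplicity of the eigenvalues and this numbering persist for small $\varepsilon>0$. The pencil is then separated, the values $\lambda_k(t_k)=h_i(d-q)$ are distinct, and $v_k(t_k)\in\mathcal W_d$. The $d$ vectors with $q=0$ are the eigenvectors of $\Gamma_d(d)$, padded with zeros, and they span $\mathcal W_d$. ∎

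**Theorem 3.7.** *Let $1\le r\le n$ and $d\le n\le\Phi(d,r)$. There exist real symmetric matrices $A$, $C$ and $P$, with $C$ positive semidefinite of rank $r$, such that*
$$Av=\lambda v+\frac{v^{\mathsf H}Pv}{v^{\mathsf H}v}\,Cv$$
*has exactly $n$ eigenvectors in $\mathbb C^n$. They belong to distinct eigenvalues and span a space of dimension $d$.*

*Proof.* If $d<n$, apply Theorem 3.4 with $Q=I$ to the pencil and the points of Lemma 3.6. If $d=n$, take $P=0$, a diagonal $A$ with distinct entries, and any real positive semidefinite $C$ of rank $r$. ∎

**Remark 3.8.** For $d<n$, the eigencurves in these examples are separated and the zeros $t_k$ are simple. Since $f$ confines $\mu$ to a compact interval, every nearby Hermitian problem (1.1)–(1.2) also has exactly $n$ eigenvectors, close to the original ones. The matrix of normalized eigenvectors can therefore have $n-d$ arbitrarily small singular values on an open set of problems.

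**Remark 3.9.** The linearization in [12] uses an auxiliary matrix $R\in\mathbb C^{n\times(n-1)}$, and the solutions of $(A-\lambda B-\mu C)Rx=0$ are a source of spurious eigenvalues. If $d<n$ and the range of $R$ contains $\mathcal W_d$, then every true eigenvalue in Theorem 3.7 solves this rectangular problem too. This happens for $R=[e_1,\dots,e_{n-1}]$, which supports the random choice of $R$ made in [12].

## 4. Related problem classes

### 4.1. Gross–Pitaevskii type

If $B=Q=I$ and $P=\pm C$, the eigenvectors are the critical points of the energy $v^{\mathsf H}Av\mp\frac12(v^{\mathsf H}Cv)^2$ on the unit sphere. Theorem 3.4 is not available, because $P$ is no longer free. Nevertheless, the variational structure does not force the eigenvectors to span. The following theorem is proved in Appendix A.

**Theorem 4.1.** *For every $n\ge4$ and either sign, there exist real symmetric $A$ and $C$ such that the eigenvectors of (1.1)–(1.2) with $B=Q=I$ and $P=\pm C$ span a space of dimension at most $n-\lfloor n/4\rfloor$.*

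### 4.2. Two nonlinear terms

Theorem 3.2 holds for every continuous nonlinearity. With two such nonlinearities, no lower bound grows with $n$.

**Proposition 4.2.** *For every $n\ge4$, there exist real symmetric $A,C_1,C_2$ and continuous, real-valued, scaling invariant $f_1,f_2$ such that*
$$Av=\lambda v+f_1(v)C_1v+f_2(v)C_2v$$
*has exactly $n$ eigenvectors, all of which lie in $\mathcal W_2$.*

*Proof.* Let $h(t)=(t+\sqrt{t^2+4})/2$ and $\chi(t)=\prod_{j=2}^n(t-j)$. Let $T$ be a Jacobi matrix with eigenvalues $h(j+\frac12)$, $j=2,\dots,n-1$, and let $z_j\in\mathbb R^n$ be its eigenvectors, padded with two leading zeros. Define
$$\Gamma(t)=\left(\begin{bmatrix}t&1\\1&0\end{bmatrix}\oplus T\right)+\chi(t)\big(e_2e_3^{\mathsf T}+e_3e_2^{\mathsf T}\big)=A-tC_1-\chi(t)C_2.$$
The leading $2\times2$ block has the increasing positive eigenvalue $h(t)$ and one negative eigenvalue. For $t\in[2,n]$, the matrix $\Gamma(t)$ is either a Jacobi matrix or a direct sum of two with disjoint spectra. Its eigenvalues are thus simple, and we order its eigenvectors $v_k(t)$ as before. For integer $t$, we have $v_1(t),v_t(t)\in\mathcal W_2$. Up to scaling, we also have $v_k(t)=z_k$ if $2\le k<t$ and $v_k(t)=z_{k-1}$ if $k>t$.

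These repetitions of the $z_j$ are the only coincidences among the $v_k(t)$. Indeed, suppose $x\ne0$ satisfies $\Gamma(t)x=\lambda x$ and $\Gamma(t')x=\lambda'x$ with $t\ne t'$. Then
$$(t-t')x_1e_1+(\chi(t)-\chi(t'))(x_3e_2+x_2e_3)=(\lambda-\lambda')x. \tag{4.1}$$
If $\lambda\ne\lambda'$, then $x_4=\dots=x_n=0$. Row 4 of the eigenvalue equation, row 2 of (4.1) and row 2 of the eigenvalue equation give in turn $x_3=0$, $x_2=0$ and $x_1=0$, which is impossible. Thus $\lambda=\lambda'$ and $x_1=0$. Row 1 of the eigenvalue equation gives $x_2=0$, so $x$ is a multiple of some $z_j$. Since $x_3\ne0$, row 2 gives $\chi(t)=\chi(t')=0$.

For $t\in[2,n]$, set
$$f_1(v_1(t))=2,\qquad f_1(v_k(t))=k+\tfrac12\max\big(-1,\min(1,t-k)\big)\quad(k\ge2).$$
Every occurrence of $z_j$ receives the value $j+\frac12$. This defines a continuous function on a compact subset of projective space. By Tietze's theorem, it extends to the whole projective space with values in $[2,n]$. Let $f_2=\chi\circ f_1$. The eigenvectors are the $v_k(t)$ with $f_1(v_k(t))=t$, namely $v_1(2)$ and $v_k(k)$ for $k=2,\dots,n$. ∎

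## 5. Conclusion and outlook

For a Hermitian NEPv with one continuous scalar nonlinearity, (1.3) describes exactly which dimensions the eigenvectors can span. Rank one of the nonlinear term guarantees a basis, and the guaranteed dimension falls to about $\sqrt{2n}$ as the rank grows. Rayleigh quotients already realize every admissible dimension, because they can single out one arbitrary point on each eigencurve of a separated pencil.

Two questions remain open. For $P=\pm C$ and $Q=B$, the smallest possible dimension lies between the bounds of Theorems 3.2 and 4.1, and we have not determined its order of growth. We also do not know whether Proposition 4.2 can be realized with two nonlinearities of the form (1.2).

## Appendix A. Proof of Theorem 4.1

We first take $n=4$ and $P=-C/2$. Replacing $C$ by $C/\sqrt2$ then gives the case $P=-C$, and replacing $A$ by $-A$ gives $P=C$. With $\Psi(\mu)=\Gamma(\mu)-\mu^2I$, the solutions are the eigenvectors $v$ of $\Psi(\mu)$ that satisfy
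$$v^{\mathsf H}\,\partial_\mu\Psi\,v=0. \tag{A.1}$$

*A polynomial model.* For $s\in[21,22]$ and $y(x)=(1-x^2,2x)^{\mathsf T}$, let
$$K(x)=(32x-x^4)I-s\,y(x)y(x)^{\mathsf T}=\sum_{j=0}^4K_jx^j.$$
Its eigenvalues $32x-x^4$ and $32x-x^4-s(1+x^2)^2$ never coincide, and each has exactly one critical point, which is nondegenerate. For the first eigenvalue, this point is $x=2$, with eigenvector $(4,3)^{\mathsf T}$. For the second, it is a point $x_s\in(0,2)$, with eigenvector $y(x_s)$. The number $x_s$ decreases strictly with $s$ and equals $1/3$ at $s=21.5$. The determinant of the two eigenvectors is $(3x_s-1)(x_s+3)$, so it has opposite signs at $s=21$ and $s=22$.

*Realization by a pencil.* We have $K_4=-\operatorname{diag}(1+s,1)$. With $D=(-K_4)^{-1/2}$, define
$$\Gamma(\mu)=\begin{bmatrix}\varepsilon^4K_0+\varepsilon^3\mu K_1&\mu D\\\mu D&D(\varepsilon^2K_2+\varepsilon\mu K_3-I)D\end{bmatrix}.$$
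All estimates below are uniform in $s$.

For $\varepsilon=0$, the pencil splits into two blocks of size two. Their eigenvalues are $\frac12\big(-\delta^2\pm\delta\sqrt{\delta^2+4\mu^2}\big)$, where $\delta$ is a diagonal entry of $D$. For $\mu\ne0$, the slopes of these eigenvalues have modulus less than $2|\mu|$. For a unit eigenvector $v$, the number $v^{\mathsf H}\partial_\mu\Gamma\,v$ is a convex combination of these slopes, so (A.1) forces $\mu=0$. Every solution satisfies $|\mu|\le\|C\|/2$. By compactness, all solutions therefore have $\mu\to0$ as $\varepsilon\to0$.

At $(\varepsilon,\mu)=(0,0)$, we have $\Psi=0\oplus(-D^2)$. The two negative eigenvalues are simple, with first derivative $0$ and second derivative $-4$ in $\mu$. For small $\varepsilon$, each yields exactly one solution, and the eigenvectors tend to $e_3$ and $e_4$.

Near $(0,0)$, let $U(\varepsilon,\mu)$ be a real orthonormal basis of the invariant subspace of the other two eigenvalues. We choose it analytic in $(\varepsilon,\mu,s)$, with $U(0,0)=[e_1,e_2]$, and put $\Theta=U^{\mathsf T}\Psi U$. With $Y=\varepsilon^2K_2+\varepsilon\mu K_3+\mu^2K_4$, direct multiplication gives
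$$\Psi\begin{bmatrix}I\\\mu D^{-1}(I+Y)\end{bmatrix}=\begin{bmatrix}\sum_j\varepsilon^{4-j}\mu^jK_j\\\mu DY^2\end{bmatrix}.$$
Multiplying by $U^{\mathsf T}$ and using $U^{\mathsf T}\Psi=\Theta U^{\mathsf T}$ gives the Taylor expansion
$$\Theta(\varepsilon,\mu)=\sum_{j=0}^4\varepsilon^{4-j}\mu^jK_j+O\big((|\varepsilon|+|\mu|)^5\big). \tag{A.2}$$
For an eigenvector $v=Ua$, the identity $U^{\mathsf T}U=I$ turns (A.1) into $a^{\mathsf H}\partial_\mu\Theta\,a=0$.

For $0<\varepsilon\le|\mu|$, (A.2) gives $\partial_\mu\Theta=4\mu^3K_4+O(\varepsilon\mu^2+\mu^4)$. This matrix is definite when $X\varepsilon\le|\mu|\le\eta$, for a large constant $X>2$ and a small constant $\eta>0$. There are no solutions in that range. On $|x|\le X$, the matrices $\varepsilon^{-4}\Theta(\varepsilon,\varepsilon x)$ converge to $K(x)$, together with their first two derivatives. Each of their two eigenvalues therefore has exactly one critical point there.

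For small fixed $\varepsilon>0$, the NEPv thus has exactly four solutions. Their eigenvectors can be chosen real, continuous in $s$, and uniformly close to
$$(4,3,0,0)^{\mathsf T},\qquad(1-x_s^2,2x_s,0,0)^{\mathsf T},\qquad e_3,\qquad e_4.$$
Their determinant changes sign on $[21,22]$. For some $s$, they span a space of dimension at most three.

*Larger sizes.* Take the direct sum of $\lfloor n/4\rfloor$ copies of this pencil and at most three zero blocks of size one. Add widely separated multiples of the identity to the blocks of $A$. The bound on $|f|$ does not depend on these shifts, so the blocks have disjoint spectra for every value that $f$ can take. Each eigenvector is then supported in one block and solves the problem of that block. Every block of size four loses at least one dimension. ∎
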